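# Sharp Overlap Conditions for Functional Average Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The average treatment effect on a bounded scalar outcome can be estimated at the root-$n$ rate when the inverse propensity score has finite mean. We ask whether this much overlap suffices for curves whose modulus of continuity is Hölder in expectation, the condition under which Testa et al. (2025) introduced the DR-FoS estimator. It does not. For every distribution of the propensity score, we determine the minimax sup-norm rate of the functional average treatment effect up to constants. Root-$n$ estimation is possible exactly when an explicit integral of the inverse-propensity quantile function is finite. A winsorized version of DR-FoS attains the minimax rate, up to the usual doubly robust remainder. When the integral is finite, it has the efficient Gaussian limit and yields valid simultaneous bands. We also find the exact worst-case rate of DR-FoS itself. This rate can be polynomially slower, so the original limit theorem needs an additional condition, which we identify sharply.

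## 1 Introduction

Many studies record each subject's response as a curve. The effect of a binary treatment is then a curve too, called the functional average treatment effect (FATE), and conclusions about it require error bounds that hold over the whole domain. Testa et al. (2025) estimate the FATE with DR-FoS, a cross-fitted augmented inverse probability weighting estimator. Their smoothness condition is unusually weak: it bounds only the *expected* modulus of continuity of the outcome.

This condition interacts with overlap in two ways. Being a first-moment bound, it survives inverse probability weighting however small the propensity score is. It also allows rare subjects to have very rough curves, and these may be the subjects who receive the largest weights. Does estimating the whole curve then require more overlap than estimating each of its values?

Earlier work treats the ingredients separately. For scalar outcomes, Khan and Tamer (2010) show that weak overlap can rule out root-$n$ estimation. Ma et al. (2022) find the minimax risk for every known design in the bandit version of the problem, while Chaudhuri and Hill (2024) and Dorn (2025) study inference after trimming. For curves, the limit theorems of Jain and Marcus (1975) and Dette et al. (2020) require at least a square-integrable Hölder constant. Oliveira and Resende (2023) bound the uniform error of trimmed means by the expected error of the untrimmed mean, which here can be polynomially too large. Resende (2024) proves Gaussian and bootstrap approximations for trimmed means over finite and VC classes. Those results require a moment of order greater than two, which the weighted outcomes lack near the threshold found below.

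We make three contributions. First, we characterize the minimax sup-norm rate for every design and sample size (Theorem 1). The lower bound assigns each range of propensity scores to its own digit of the time variable, so that the errors from different ranges add up at a single time point. Second, we obtain the necessary and sufficient overlap condition for root-$n$ simultaneous inference (Theorem 2 and Proposition 3). It is strictly stronger than finiteness of the efficiency bound, even for bounded outcomes. Third, we determine the rate of the unmodified DR-FoS estimator and the range in which its Gaussian limit holds (Theorem 4).

Section 2 describes the model and Section 3 states the results. Section 4 works out examples and Section 5 concludes. Proofs are in Appendix A.

### 1.1 Notation and setup

We observe independent copies $\mathcal D_1,\dots,\mathcal D_n$ of $\mathcal D=(A,X,\mathcal Y)$, with treatment $A\in\{0,1\}$, covariates $X$ and outcome $\mathcal Y\in C[0,1]$. For a function $f$, we write $\|f\|$ for its sup-norm, $\|f\|_q$ for its $L^q[0,1]$ norm, and
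$$\omega(f;\delta)=\sup_{|s-t|\le\delta}|f(s)-f(t)|.$$
Weak convergence in $C[0,1]$ is denoted by $\leadsto$. Positive constants $c,C$ may change between lines. They depend only on the fixed parameters $q,\tau,L,K,J,\eta,r,p$ below, and never on $n$ or on the law of the data.

## 2 Definition and identification

The FATE is $\beta=\mathbb E[\mathcal Y^{(1)}-\mathcal Y^{(0)}]$, where $\mathcal Y^{(a)}$ is the potential outcome under treatment $a$. Put $\pi^{(a)}(X)=\mathbb P[A=a\mid X]$ and $\mu^{(a)}(X)=\mathbb E[\mathcal Y^{(a)}\mid X]$.

**Assumption 1 (Identifiability).** $\mathcal Y=\mathcal Y^{(A)}$, the pair $(\mathcal Y^{(0)},\mathcal Y^{(1)})$ is independent of $A$ given $X$, and $0<\pi^{(1)}(X)<1$ almost surely.

**Assumption 2 (Outcomes).** For some $q\ge2$, $\tau\in(0,1]$ and $L>0$, and for $a=0,1$:

- **a.** $\mathbb E[|\mathcal Y^{(a)}(t)|^q\mid X]\le1$ almost surely, for each $t$.
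- **b.** $\mathbb E\,\omega(\mathcal Y^{(a)};\delta)\le L\delta^\tau$ for all $\delta>0$.

Part **b** is the expected Hölder condition of Testa et al. (2025), stated for the potential outcomes.

We call the law of $(X,A)$ the *design*. Its overlap is described by
$$W=\frac1{\min_a\pi^{(a)}(X)},\qquad w(u)=\inf\{x\ge0:\mathbb P[W>x]\le u\}.$$
The function $w$ is nonincreasing and vanishes for $u\ge1$. For $s\in[0,1]$, define the *overlap integral*
$$I(s)=\int_0^\infty\sqrt{V_s(e^{-x^2})}\,dx,\qquad\text{where}\quad V_s(v)=\int_s^{s+v}w(u)\,du.\tag{1}$$
It has the form of Fernique's (1975) integral for Gaussian processes.

Since $V_s(v)\le vw(s)$, the function $I$ is finite and continuous on $(0,1]$. It is nonincreasing, positive on $(0,1)$, and zero at $1$. Hence there is a unique $\rho_n\in(0,1)$ with
$$\sqrt n\,\rho_n=I(\rho_n).\tag{2}$$
Moreover $\rho_n\to0$, and monotone convergence gives $\sqrt n\rho_n\to I(0)\in(0,\infty]$. We write $\lambda_n=\log(e/\rho_n)$.

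## 3 Estimation and inference

### 3.1 Estimation

Split the sample into a fixed number $J$ of equal folds. For each fold, fit $\hat\pi^{(a)}$ and $\hat\mu^{(a)}$ on the remaining data, and form the pseudo-outcomes
$$Z=\hat\mu^{(1)}(X)-\hat\mu^{(0)}(X)+\frac{(2A-1)\{\mathcal Y-\hat\mu^{(A)}(X)\}}{\hat\pi^{(A)}(X)}.$$
Fix an integer $0\le k<n/2$. At each $t$, let $\tilde Z_i(t)$ be the point nearest to $Z_i(t)$ in the interval $[Z_{(k+1)}(t),Z_{(n-k)}(t)]$, whose endpoints are order statistics of the pooled sample. Our estimator is
$$\hat\beta_k=\frac1n\sum_{i=1}^n\tilde Z_i.$$
It is a continuous curve, and $\hat\beta_0$ is DR-FoS.

**Assumption 3 (Nuisance estimates).** For some $K\ge1$, in every fold and for $a=0,1$:

- **a.** $\pi^{(a)}(x)\le K\hat\pi^{(a)}(x)$ and $\|\hat\mu^{(a)}(x)\|\le K$ for all $x$.
- **b.** $\mathbb E\,\omega(\hat\mu^{(a)}(X);\delta)\le K\delta^\tau$ for all $\delta>0$.

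Neither the true nor the estimated propensity score has to be bounded away from zero.

Let $\mathbb P_j$ integrate over a new observation, holding fixed the estimates used in fold $j$. The remainder $R=J^{-1}\sum_j\mathbb P_jZ-\beta$ has the usual product form
$$R=\frac1J\sum_{j=1}^J\sum_{a=0}^1(2a-1)\,\mathbb P_j\Big[\Big(\frac{\pi^{(a)}}{\hat\pi^{(a)}}-1\Big)(\mu^{(a)}-\hat\mu^{(a)})\Big].$$
It vanishes if either nuisance estimate is correct.

**Theorem 1 (Minimax rate).** *Let $q>2$ and $\eta\in(0,1)$. The following hold for every design and every $n\ge3$.*

- **a.** *For any estimator $\hat\beta$, even one that knows the design, there is a law with this design, satisfying Assumptions 1–2 and $\|\mathcal Y^{(a)}\|\le1$, under which*
$$\mathbb P[\|\hat\beta-\beta\|\ge c\rho_n]\ge1-\eta.$$
- **b.** *Under Assumptions 1–3, if $\lambda_n/K\le k\le K\lambda_n$, then*
$$\mathbb P[\|\hat\beta_k-\beta\|\le C\rho_n+\|R\|]\ge1-\eta.$$

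With a known design, the choice $\hat\pi=\pi$, $\hat\mu=0$ gives $R=0$. Thus $\rho_n$ is the minimax rate. It is also the optimal order of the worst-case width of an honest simultaneous band, as follows by applying part **a** to the band's midline.

**Remark (Choice of $k$).** We have $I(s)\ge1/2$ for $s\le1/2$, so $\rho_n\ge1/(2\sqrt n)$ and an admissible $k$ always exists if $K$ is large enough. If $\mathbb EW^\kappa<\infty$ for some $\kappa>0$, then $I(s)\le2\sqrt{w(s)}$ gives $\rho_n=O(n^{-\kappa/(2\kappa+1)})$. The single choice $k=\lceil\log n\rceil$ therefore attains the rate for every such design.

### 3.2 Inference

Let $\Gamma$ be the pseudo-outcome built from the true nuisance functions. Then $\varphi=\Gamma-\beta$ is the efficient influence function at each $t$. Its covariance $\Sigma(s,t)=\mathbb E[\varphi(s)\varphi(t)]$ is bounded whenever $\mathbb EW<\infty$.

**Assumption 4 (Inference).** For each $t$ and $j$, $\mathbb P_j\{Z(t)-\Gamma(t)\}^2=o_{\mathbb P}(1)$. In addition, $\sqrt n\|R\|=o_{\mathbb P}(1)$.

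**Theorem 2 (Sharp overlap condition).** *Fix a design and let $q>2$.*

- **a.** *Suppose $I(0)<\infty$ and $k=\lceil\log n\rceil$. Under Assumptions 1–4,*
$$\sqrt n(\hat\beta_k-\beta)\leadsto\mathcal{GP}(0,\Sigma).$$
- **b.** *Suppose $I(0)=\infty$. Then no estimator is root-$n$ consistent in sup-norm uniformly over Assumptions 1–2. If also $\mathbb EW<\infty$, there is a single law in this model, with bounded outcomes, for which the following holds. Whenever the finite-dimensional distributions of $\sqrt n(\hat\beta-\beta)$ converge to those of $\mathcal{GP}(0,\Sigma)$, one has $\sqrt n\|\hat\beta-\beta\|\to\infty$ in probability.*

**Remark.** The negative results persist if the outcomes are Lipschitz and their Lipschitz constant has $p$th moment at most $L^p$, for any fixed $p<\infty$. We prove them in this form. If the Lipschitz constant is bounded deterministically, then $\mathbb EW<\infty$ already gives a Gaussian limit for the average of the $\Gamma_i$, by Jain and Marcus (1975). The extra overlap is the cost of letting roughness vary across subjects.

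To build a band, draw independent standard normals $g_i$ and put
$$\mathbb G_n^*=n^{-1/2}\sum_i g_i(\tilde Z_i-\hat\beta_k).$$
Let $\hat c_\alpha$ be the $(1-\alpha)$ quantile of $\|\mathbb G_n^*\|$ given the data.

**Proposition 3 (Simultaneous coverage).** *In the setting of Theorem 2a, if $\Sigma\not\equiv0$, the band $\hat\beta_k\pm\hat c_\alpha/\sqrt n$ contains the whole curve $\beta$ with probability tending to $1-\alpha$.*

### 3.3 DR-FoS without winsorization

For $2\le r\le q$, define
$$\nu=\Big(1-\frac1r\Big)\frac{q\tau}{q\tau+1}.$$

**Theorem 4 (Exact rate of DR-FoS).** *Suppose Assumptions 1–3 hold and $\mathbb EW^{r-1}\le K$, where $K\ge2^r$.*

- **a.** *With probability at least $1-\eta$, $\ \|\hat\beta_0-\beta\|\le Cn^{-\min(\nu,1/2)}+\|R\|$.*
- **b.** *If $\nu\ge1/2$ and Assumption 4 holds, then $\sqrt n(\hat\beta_0-\beta)\leadsto\mathcal{GP}(0,\Sigma)$.*
- **c.** *Let $\nu<1/2$ and use the true nuisance functions. For every large $n$, some law satisfying the hypotheses has $\mathbb P[\|\hat\beta_0-\beta\|\ge n^{-\nu}/2]\ge c$. There is also a single such law with*
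$$\mathbb P[\|\hat\beta_0-\beta\|\ge n^{-\nu}(\log n)^{-3}]\to1.$$
*When $r=q$, these laws can be taken to have $\pi^{(1)}\equiv1/2$.*

**Remark.** Under strict overlap, DR-FoS therefore has a Gaussian limit throughout the model if and only if $(q-2)\tau\ge1$. With two moments its worst-case rate is $n^{-\tau/(2\tau+1)}$. The threshold is a counterpart for curves of the transition at dimension $n^{q/2-1}$ that Kock and Preinerstorfer (2024) found for high-dimensional means.

The randomized examples in part **c** satisfy every hypothesis of Theorem 12 in Testa et al. (2025), so that theorem does not hold as stated. Its proof bounds the modulus of continuity of $\hat\beta_0$, whereas tightness concerns that of $\sqrt n(\hat\beta_0-\beta)$. Their finite-dimensional results are unaffected.

## 4 Examples

At a single $t$, discarding the fraction $s$ of the population with the largest $W$ gives bias of order $s$ and variance of order $V_s(1)/n$. The table compares the resulting pointwise rate with $\rho_n$.

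| Order of $w(u)$ | Pointwise rate | Minimax sup-norm rate |
|---|---|---|
| $u^{-1/\kappa}$, $\kappa>1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $u^{-1}\log^{-b}(e/u)$, $b>2$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $u^{-1}\log^{-2}(e/u)$ | $n^{-1/2}$ | $n^{-1/2}\log\log n$ |
| $u^{-1}\log^{-b}(e/u)$, $1<b<2$ | $n^{-1/2}$ | $n^{-1/2}(\log n)^{1-b/2}$ |
| $u^{-1}$ (uniform propensity score) | $n^{-1/2}(\log n)^{1/2}$ | $n^{-1/2}\log n$ |
| $u^{-1/\kappa}$, $\kappa<1$ | $n^{-\kappa/(\kappa+1)}$ | $(\log n/n)^{\kappa/(\kappa+1)}$ |

In the first two rows, $I(0)<\infty$. For the others, split (1) at $x_s=\sqrt{\log(1/s)}$. The part beyond $x_s$ is $O(\sqrt{sw(s)})$. For $x\le x_s/2$, the order of $V_s(e^{-x^2})$ is $(1+x^2)^{1-b}$, $\log(1/s)$ or $s^{1-1/\kappa}$, according to the row. The same expressions are upper bounds for all $x$. Integrating and solving (2) gives the last column.

A simple sufficient condition for $I(0)<\infty$ is $\mathbb E[W\log^{1+\epsilon}W]<\infty$ for some $\epsilon>0$. This follows from $V_0(v)\le\sqrt v+\mathbb E[W\mathbf 1\{W>v^{-1/2}\}]$. By comparison, when $q=4$ and $\tau=1$, the smallest moment of $W$ that guarantees a Gaussian limit for DR-FoS has order $5/3$.

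## 5 Conclusion

Under expected Hölder continuity, the overlap integral (1) determines how accurately the FATE can be estimated. Efficient inference can be possible at every time point while root-$n$ inference on the curve is impossible. Winsorizing about $\log n$ pseudo-outcomes at each time point removes the further, polynomial loss of DR-FoS.

We have not shown that the dependence on the nuisance errors through $R$ is optimal. Constructing bands with data-driven width when $I(0)=\infty$ and the design is unknown also remains open.

## Appendix A. Proofs of main results

Breaking ties with an independent uniform variable, we attach to each subject a rank $U\sim\mathrm{Unif}(0,1)$ with $W=w(U)$ almost surely. The rank depends only on $X$ and the tie-breaker. Put
$$F(t)=\frac{3K^2(1+|\mathcal Y(t)|)}{\pi^{(A)}(X)},\qquad b(T)=\sup_t\mathbb E[F(t)\mathbf 1\{F(t)>T\}].$$
Assumption 3a gives $|Z(t)|\le F(t)$. The envelopes $F_1,\dots,F_n$ are i.i.d., even across folds.

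For $\psi\ge0$ and $p\ge1$, unconfoundedness gives
$$\mathbb E\big[\psi(\mathcal Y)/\pi^{(A)}(X)^p\mid X,U\big]\le W^{p-1}\sum_a\mathbb E[\psi(\mathcal Y^{(a)})\mid X].$$
Using Fubini's theorem and Jensen's inequality for the $L^q$ norm, we obtain
$$\mathbb E[F(t)^p\mid U]+\mathbb E[\|F\|_q^p\mid U]\le Cw(U)^{p-1},\qquad1\le p\le q.\tag{3}$$
The same calculation with $p=1$, applied to the moduli of $\mathcal Y$ and $\hat\mu^{(A)}(X)$, gives
$$\mathbb E\,\omega(Z;\delta)+\omega(\beta;\delta)\le C\delta^\tau.\tag{4}$$
Monotonicity of $w$ and of $V_s$ gives, for $v\in(0,1]$,
$$w(s+v)\le\frac{V_s(v)}v,\qquad V_s(v)\log\frac1v\le I(s)^2,\qquad V_s(1)\le eV_s(1/e)\le eI(s)^2.\tag{5}$$

Write $[z]_T=\max(-T,\min(z,T))$, and let $j(i)$ be the fold of subject $i$. Define
$$S(t)=\frac1n\sum_i\big\{[Z_i(t)]_T-\mathbb P_{j(i)}[Z(t)]_T\big\},\qquad S^*(t)=\frac1n\sum_ig_i[Z_i(t)]_T.$$
Then
$$\Big|\frac1n\sum_i[Z_i(t)]_T-\beta(t)-S(t)\Big|\le b(T)+\|R\|.\tag{6}$$

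Let $\delta_h=2^{-2^h}$ and $G_h=\delta_h\mathbb Z\cap[0,1]$. Set
$$M_h=\max\{|S(t)-S(t')|:t,t'\in G_{h+1},\ |t-t'|\le\delta_h\}.$$
Rounding down through these nested grids shows that, for $h_0<m$,
$$\max_{G_m}|S|\le\max_{G_0}|S|+\sum_{h<m}M_h,\qquad\max_{\substack{t,t'\in G_m\\|t-t'|\le\delta_{h_0}}}|S(t)-S(t')|\le3\sum_{h=h_0}^{m-1}M_h.\tag{7}$$

We use the following form of Bernstein's inequality (van der Vaart and Wellner, 1996, Lemmas 2.2.10–2.2.11). Consider $N$ sums, each of at most $n$ independent centered variables $\xi$ with $\mathbb E|\xi|^l\le l!\,\sigma^2(4T)^{l-2}$ for all integers $l\ge2$. Their largest absolute value has expectation at most $C\{\sigma\sqrt{n\log2N}+T\log2N\}$.

### A.1 Two preliminary lemmas

**Lemma 5 (Clipping).** *Let $q>2$, $\theta=(q-2)/(q-1)$ and $y_h=(\tau\theta2^h\log2)^{1/2}$. For $s\in[0,1)$, $v\in(0,1]$, $T>0$ and $0\le h_0<m$,*
$$b(T)\le C\Big\{s+\frac{V_s(v)}T+\Big(\frac{V_s(v)}{vT}\Big)^{q-1}\Big\},\tag{8}$$
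$$\sum_{h=h_0}^{m-1}\mathbb EM_h\le C\Big\{\frac1{\sqrt n}\int_{y_{h_0-1}}^\infty\sqrt{V_s(e^{-x^2})}\,dx+\sqrt{\frac{2^mTs}n}+\frac{2^mT}n\Big\}.\tag{9}$$
*The bound (9) also holds with $S^*$ in place of $S$.*

*Proof.* Consider the events $\{U\le s\}$, $\{s<U\le s+v\}$ and $E=\{U>s+v\}$. On them, use $F\mathbf 1\{F>T\}\le F^p/T^{p-1}$ with $p=1,2,q$ respectively. Then (3) and (5) give (8).

Next let $|t-t'|\le\delta$ and $\Delta=[Z(t)]_T-[Z(t')]_T$. We have
$$|\Delta|\le\min\{2T,\ F(t)+F(t'),\ \omega(Z;\delta)\}.$$
The first two events contribute at most $CTs$ and $CV_s(v)$ to $\mathbb P_j\Delta^2$. Since $\theta+q(1-\theta)=2$, Hölder's inequality gives
$$\mathbb P_j[\Delta^2\mathbf 1_E]\le(\mathbb P_j|\Delta|)^\theta(\mathbb P_j[|\Delta|^q\mathbf 1_E])^{1-\theta}\le C\{\mathbb P_j\omega(Z;\delta)\}^\theta w(s+v).$$
Take $v=\delta^{\tau\theta}$. By (4), (5) and Jensen's inequality,
$$\mathbb E\sup_{|t-t'|\le\delta}\mathbb P_j\Delta^2\le C\{Ts+V_s(\delta^{\tau\theta})\}.$$

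The maximum defining $M_h$ involves at most $\exp(C2^h)$ pairs, and $\delta_h^{\tau\theta}=e^{-y_h^2}$. Apply Bernstein's inequality in each fold, conditionally on its training data, to the summands $\Delta-\mathbb P_j\Delta$ or $g\Delta$. Taking expectations yields
$$\mathbb EM_h\le C\Big\{\sqrt{2^hV_s(e^{-y_h^2})/n}+\sqrt{2^hTs/n}+2^hT/n\Big\}.$$
Finally, $\sqrt{2^hV_s(e^{-y_h^2})}\le C\int_{y_{h-1}}^{y_h}\sqrt{V_s(e^{-x^2})}\,dx$. Summing over $h$ gives (9). ∎

The next lemma compares winsorization with deterministic clipping by counting exceedances. This device is borrowed from Oliveira and Resende (2023) and Resende (2024).

**Lemma 6 (Winsorizing).** *Let $k\ge1$ and let $G\subset[0,1]$ be finite. Let $\mathcal E$ be the event that, at every $t\in G$, at most $k$ of the values $|Z_i(t)|$ exceed $T$. Then*
$$\mathbb P[\mathcal E^c]\le|G|\Big(\frac{en\,b(T)}{kT}\Big)^k.\tag{10}$$
*On $\mathcal E$, for each $t\in G$, the values $\tilde Z_i(t)$ and $[Z_i(t)]_T$ differ for at most $2k$ indices, and by at most $2T$. Moreover, one always has*
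$$\omega(\hat\beta_k;\delta)\le\frac{2k+1}n\sum_i\omega(Z_i;\delta),\qquad\omega(\tilde Z_i;\delta)\le\sum_l\omega(Z_l;\delta).\tag{11}$$

*Proof.* The number of $i$ with $F_i(t)>T$ is binomial, with success probability at most $b(T)/T$. A union bound over $t$ and over sets of $k$ subjects gives (10).

On $\mathcal E$, the middle $n-2k$ order statistics lie in $[-T,T]$. Both operations leave these values unchanged and move the others into $[-T,T]$.

Sorting is a contraction for both the $\ell^1$ and $\ell^\infty$ norms. Since $n\hat\beta_k(t)$ is a combination of order statistics with coefficients in $[0,2k+1]$, this gives (11). ∎

### A.2 Theorem 1b

Write $\rho=\rho_n$ and $\lambda=\lambda_n\ge1$. Put $T=\Lambda n\rho/\lambda$, with $\Lambda\ge1$ to be chosen. Let $m$ be the smallest integer with $\delta_m^\tau\le e^{-2\lambda}$, so that $2^m\le C\lambda$.

Take $s=\rho$ and $v=e^{-\theta\lambda}$. By (2) and (5), $V_\rho(v)\le n\rho^2/(\theta\lambda)$. Hence $V_\rho(v)/T\le C\rho$ and $V_\rho(v)/(vT)\le C\rho^{1-\theta}$. Since $(1-\theta)(q-1)=1$, (8) gives $b(T)\le C\rho$.

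For $G=G_m$ and large $\Lambda$, the bound (10) is at most $e^{C\lambda}(C/\Lambda)^{\lambda/K}$. Fix a constant $\Lambda$ that makes this at most $\eta/2$ for all $\lambda\ge1$. On $\mathcal E$, (6) and Lemma 6 give
$$\|\hat\beta_k-\beta\|\le\|R\|+b(T)+\frac{4kT}n+\max_{G_m}|S|+\omega(\hat\beta_k-\beta;\delta_m).$$

The second and third terms are at most $C\rho$. Splitting at $U=\rho$ gives $\mathbb P_j[Z(t)]_T^2\le C\{T\rho+V_\rho(1)\}\le Cn\rho^2$, so $\mathbb E\max_{G_0}|S|\le C\rho$. Then (7) and (9) give $\mathbb E\max_{G_m}|S|\le C\rho$. By (4) and (11), the last term has expectation at most $C\lambda e^{-2\lambda}\le C\rho$. Markov's inequality completes the proof. ∎

### A.3 Theorem 1a

**Construction.** Fix $p\ge1$ and an integer $N_0\ge16$ with $2N_0^{-1/4}\le\eta$. For $h\ge0$, put
$$N_h=N_0^{2^h},\qquad D_h=\prod_{l=0}^h2N_l\le N_h^3,\qquad v_h=(N_0/N_h)^{4p}.$$
Let $\mathcal C\subset[0,1]$ be the compact set of points $t=\sum_h2d_h/D_h$ with digits $d_h\in\{0,\dots,N_h-1\}$. The terms after index $h$ sum to at most $1/D_h$. Thus two points that differ in digit $h$ are at least $1/D_h$ apart. In particular, the digits $d_h(t)$ are well defined.

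Take disjoint intervals $B_h\subset(0,1)$, possibly empty, of lengths at most $v_h$. Take also a measurable $f:(0,1)\to[0,1]$ and a hidden point $t^\circ\in\mathcal C$.

For a subject with $U\in B_h$, draw signs $\xi_0,\dots,\xi_{N_h-1}$, independently of each other and of $A$ given $(X,U)$. The sign with index $d_h(t^\circ)$ has mean $f(U)$, and the others have mean zero. Define
$$H(t)=c_0\,\xi_{d_h(t)},\qquad t\in\mathcal C.$$
Extend $H$ linearly across the gaps of $\mathcal C$, and as a constant to its right. For subjects outside the blocks, set $H=0$.

On $B_h$, the Lipschitz constant of $H$ is at most $2c_0N_h^3$. Since $\sum_hv_hN_h^{3p}<\infty$, we can fix $c_0\in(0,1]$ so that this constant has $p$th moment at most $L^p$.

Let $a^*=a^*(X)$ be the less likely treatment, with $a^*=1$ in case of a tie. Set $\mathcal Y^{(a^*)}=(2a^*-1)H$ and $\mathcal Y^{(1-a^*)}=0$. Assumptions 1–2 hold. With $f_h=\int_{B_h}f$, the FATE satisfies
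$$\beta_{t^\circ}(t)=c_0\sum_hf_h\mathbf 1\{d_h(t)=d_h(t^\circ)\},\qquad t\in\mathcal C.$$

**Lemma 7.** *Suppose that $B_h$ is empty for $h>m$, and that $n\int_{B_h}f^2/w\le2^h$ for every $h$. For any estimator, there is a $t^\circ$ for which $\|\hat\beta-\beta_{t^\circ}\|\ge(c_0/4)\sum_hf_h$ with probability at least $1-\eta$.*

*Proof.* Draw $t^\circ$ uniformly from the finite set $\mathcal C_m$ of points whose digits after $m$ vanish. Its digits are independent and uniform. Let $\hat t$ minimize $\|\hat\beta-\beta_t\|$ over $\mathcal C_m$. Evaluation at $t^\circ$ gives
$$2\|\hat\beta-\beta_{t^\circ}\|\ge\|\beta_{\hat t}-\beta_{t^\circ}\|\ge c_0\sum_hf_h\mathbf 1\{d_h(\hat t)\ne d_h(t^\circ)\}.\tag{12}$$

Enlarge the data by revealing all ranks, and all signs of the subjects with $A=a^*$. Fix $h\le m$ and condition on the other digits of $t^\circ$. Let $Q$ be the law of the sample when $f$ is set to zero on $B_h$. The likelihood ratio of the hypothesis $d_h(t^\circ)=d$ with respect to $Q$ is
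$$\mathcal L_d=\prod_{i:\,U_i\in B_h,\ A_i=a^*(X_i)}\{1+f(U_i)\xi_{i,d}\}.$$
Because $\mathbb P[A=a^*\mid X,U]=1/w(U)$,
$$\mathbb E_Q\mathcal L_d^2=\Big(1+\int_{B_h}\frac{f^2}w\Big)^n\le e^{2^h}\le N_h^{1/2}.$$
The probability that $\hat t$ has the correct digit $h$ is therefore at most
$$\frac1{N_h}\mathbb E_Q\max_d\mathcal L_d\le\frac1{N_h}\Big(\sum_d\mathbb E_Q\mathcal L_d^2\Big)^{1/2}\le N_h^{-1/4}\le\frac\eta2.$$
By Markov's inequality, the correct digits carry more than half of $\sum_hf_h$ with probability at most $\eta$. With (12), this proves the claim on average over $t^\circ$, hence for some $t^\circ$. ∎

It remains to choose the blocks and $f$ so that $\sum_hf_h\ge c\rho$. Again write $\rho=\rho_n$ and $\lambda=\lambda_n$.

**Case 1: $w(\rho)\ge n\rho/\lambda$.** Let $h$ be the largest index with $v_h\ge\rho$. Then $v_{h+1}<\rho$, so $\lambda\le C_02^h$ for a constant $C_0\ge1$. Use the single block $B_h=(0,\rho]$ with $f=C_0^{-1/2}$. We have $n\int_{B_h}f^2/w\le\lambda/C_0\le2^h$ and $f_h=C_0^{-1/2}\rho$.

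**Case 2: $w(\rho)<n\rho/\lambda$.** For any $s\in[0,1)$, consider
$$B_h=(s+v_{h+1},s+v_h]\cap(0,1),\qquad\sigma_h^2=\int_{B_h}w.$$
Then $\sqrt{V_s(v)}\le\sum_{h:\,v_{h+1}<v}\sigma_h$. Setting $v=e^{-x^2}$ and integrating gives, for a constant $C_1\ge1$,
$$I(s)\le\sum_h\sigma_h\sqrt{\log(1/v_{h+1})}\le C_1\sum_h2^{h/2}\sigma_h.\tag{13}$$

Take $s=\rho$ and put $r_h=\sigma_h\sqrt{2^h/n}$. By (2) and (13), $\sum_hr_h\ge\rho/C_1$. The case assumption gives $\sigma_h^2\le nv_h$, so $r_h\le\sqrt{2^hv_h}$. For a large constant $C_2\ge1$,
$$\sum_{h:\,2^h>C_2\lambda}r_h\le Ce^{-C_2\lambda}\le\frac\rho{2C_1}.$$
Discard these blocks. Among the rest, discard those with $r_h<\zeta\rho2^h/\lambda$, where $\zeta=1/(8C_1C_2)$. Their total is at most $2\zeta C_2\rho=\rho/(4C_1)$. The finitely many retained blocks thus satisfy $\sum r_h\ge\rho/(4C_1)$.

On a retained block, set
$$f(u)=\frac{\zeta2^hw(u)}{nr_h}\le\frac{\zeta2^h\rho}{\lambda r_h}\le1.$$
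Then $n\int_{B_h}f^2/w=\zeta^22^h$ and $f_h=\zeta r_h$. Lemma 7 completes the proof in both cases. ∎

### A.4 Theorem 2

**Part a.** Let $\mathbb G_n=\sqrt n(\hat\beta_k-\beta)$. Fix $\epsilon>0$ and put $T=\epsilon\sqrt n/\log n$. Let $m$ be the smallest integer with $\delta_m^\tau\le n^{-2}$. Then $2^m\le C\log n$ and $|G_m|\le n^C$.

The integrand of $I(0)$ is monotone and integrable, so $V_0(v)=o(1/\log(1/v))$ as $v\to0$. Applying (8) with $s=0$ and $v=n^{-\theta/2}$ gives $b(T)=o(n^{-1/2})$.

Let $G$ consist of $G_m$ and any fixed finite set of time points. By (10), $\mathbb P[\mathcal E^c]\le n^C\{o(1)\}^k\to0$. Hence (6), Lemma 6 and Assumption 4 give
$$\max_G|\mathbb G_n-\sqrt nS|\le5\epsilon+o_{\mathbb P}(1).\tag{14}$$

By (5), $\mathbb EW=V_0(1)<\infty$, so $\Gamma(t)$ is square integrable. For fixed $t$,
$$\mathbb P_j\{[Z(t)]_T-\Gamma(t)\}^2\le2\mathbb P_j\{Z(t)-\Gamma(t)\}^2+2\mathbb E\{[\Gamma(t)]_T-\Gamma(t)\}^2=o_{\mathbb P}(1).\tag{15}$$
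Chebyshev's inequality, applied conditionally in each fold, gives $\sqrt nS(t)=n^{-1/2}\sum_i\varphi_i(t)+o_{\mathbb P}(1)$. Since $\mathbb G_n$ does not depend on $\epsilon$, (14) shows that $\mathbb G_n(t)$ has the same expansion. The finite-dimensional distributions therefore converge.

By (4) and (11), $\omega(\mathbb G_n;\delta_m)=o_{\mathbb P}(1)$. Combine this with (7), (14), and (9) at $s=0$. For fixed $h_0$,
$$\limsup_n\mathbb E\min\{1,\omega(\mathbb G_n;\delta_{h_0})\}\le C\epsilon+C\int_{y_{h_0-1}}^\infty\sqrt{V_0(e^{-x^2})}\,dx.\tag{16}$$
The right side vanishes as $\epsilon\to0$ and $h_0\to\infty$. Finite-dimensional convergence and this equicontinuity imply weak convergence in $C[0,1]$ (Billingsley, 1999, Theorem 7.5).

**Part b.** The first claim follows from Theorem 1a and $\sqrt n\rho_n\to\infty$.

For the second, use the construction of Section A.3 with all the blocks $B_h=(v_{h+1},v_h]\cap(0,1)$ and with $f=0$. Then $\mu^{(a)}=0$, $\beta=0$ and $\varphi=W\mathbf 1\{A=a^*\}H$. On $\mathcal C$, a centered Gaussian process with covariance $\Sigma$ is
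$$\mathbb G(t)=c_0\sum_h\sigma_h\,g_{h,d_h(t)},$$
where the $g_{h,d}$ are independent standard normals and $\sum_h\sigma_h^2=\mathbb EW$. The digits can be chosen separately, so
$$\max_{\mathcal C_m}\mathbb G=c_0\sum_{h\le m}\sigma_h\max_dg_{h,d}+c_0\sum_{h>m}\sigma_hg_{h,0}.$$

A maximum of $N_h$ independent standard normals has mean at least $c2^{h/2}$ and variance at most one. The last display therefore has variance at most $\mathbb EW$. By (13) with $s=0$, its mean tends to infinity with $m$. So it tends to infinity in probability.

For any estimator with these finite-dimensional limits, the portmanteau theorem gives
$$\limsup_n\mathbb P[\sqrt n\|\hat\beta-\beta\|\le x]\le\mathbb P\big[\max_{\mathcal C_m}\mathbb G\le x\big]$$
for all $x$ and $m$. Let $m\to\infty$. ∎

### A.5 Proposition 3

Keep $T$, $m$ and $\mathcal E$ from the proof of Theorem 2a, and write
$$\mathbb G_n^*=\sqrt nS^*+\frac1{\sqrt n}\sum_ig_i(\tilde Z_i-[Z_i]_T)-\frac{\hat\beta_k}{\sqrt n}\sum_ig_i.$$
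Lemma 5 controls the increments of the first term on $G_m$. On $\mathcal E$, the second term is conditionally Gaussian at each grid point, with variance at most $8kT^2/n\le C\epsilon^2/\log n$. Its largest absolute value on $G_m$ thus has conditional mean at most $C\epsilon$. For the third term, $\omega(\hat\beta_k;\delta_{h_0})\le C\delta_{h_0}^\tau+o_{\mathbb P}(1)$. Off the grid, (4) and (11) give $\mathbb E\,\omega(\mathbb G_n^*;\delta_m)\le Cn^{-1/2}$. Hence (16) holds for $\mathbb G_n^*$, with an extra term $C\delta_{h_0}^\tau$.

Lemma 6 and (15) give $n^{-1}\sum_i\{\tilde Z_i(t)-\Gamma_i(t)\}^2=o_{\mathbb P}(1)$ for each $t$. The conditional covariance of $\mathbb G_n^*$ therefore converges pointwise in probability to $\Sigma$.

Let $\mathbb G\sim\mathcal{GP}(0,\Sigma)$. Approximating both sup-norms by maxima over $G_{h_0}$ shows that the conditional law of $\|\mathbb G_n^*\|$ converges weakly, in probability, to the law of $\|\mathbb G\|$. The norm of a nonzero centered Gaussian element of $C[0,1]$ has a continuous distribution function (Tsirelson, 1975). The distribution functions of $\|\mathbb G_n\|$, and of $\|\mathbb G_n^*\|$ given the data, thus converge uniformly to the same continuous limit. This gives the stated coverage. ∎

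### A.6 Theorem 4

**Parts a and b.** Let $\bar\nu=\min(\nu,1/2)$ and fix $\epsilon\in(0,1]$. Keep the grid $G_m$ from the proof of Theorem 2a, and put
$$M=\epsilon n^{1-\bar\nu},\qquad T=M/\log n,\qquad\delta=(\epsilon n^{-\bar\nu})^{1/\tau}.$$

On an interval of length $\delta$ containing a maximizer of $|Z|$, we have $|Z|\ge\|Z\|-\omega(Z;\delta)$. Thus $\|Z\|\le\omega(Z;\delta)+\delta^{-1/q}\|F\|_q$, and
$$\mathbb E(\|Z\|-M)_+\le C\delta^\tau+\delta^{-r/q}M^{1-r}e_n,\qquad e_n=\mathbb E\big[\|F\|_q^r\mathbf 1\{\|F\|_q>M\delta^{1/q}\}\big].$$
The inequality $\bar\nu\le\nu$ implies $\delta^{-r/q}M^{1-r}\le C_\epsilon n^{-\bar\nu}$ and $M\delta^{1/q}\ge c_\epsilon n^{1/r}$. Therefore
$$\mathbb E(\|Z\|-M)_+\le n^{-\bar\nu}(C\epsilon+C_\epsilon e_n).\tag{17}$$
By (3), $e_n\le C$. For each fixed law, $e_n\to0$ by dominated convergence.

Also by (3), $b(T)\le CT^{1-r}$. Put $\zeta=\{r(1-\bar\nu)-1\}/2$, which is positive because $\nu<1-1/r$. Then $nb(T)/T\le n^{-\zeta}$ for large $n$, and $b(T)=o(n^{-\bar\nu})$.

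By (10), there is a constant $k_0$, independent of $\epsilon$, such that with probability tending to one at most $k_0$ of the $|Z_i(t)|$ exceed $T$ at each grid point. This convergence is uniform over the model. On that event, (6) and the inequality $|z-[z]_T|\le M\mathbf 1\{|z|>T\}+(|z|-M)_+$ give
$$\max_{G_m}|\hat\beta_0-\beta-S|\le\|R\|+b(T)+\frac{k_0M}n+\frac1n\sum_i(\|Z_i\|-M)_+.\tag{18}$$
By (4), the error off the grid has expectation at most $Cn^{-2}$.

If $\nu<1/2$, Bernstein's inequality and $\mathbb EF(t)^2\le C$ give
$$\mathbb E\max_{G_m}|S|\le C\big\{\sqrt{\log n/n}+T\log n/n\big\}\le Cn^{-\nu}.$$
If $\nu\ge1/2$, then $r>2$. Hölder's inequality gives $V_0(v)\le Cv^{(r-2)/(r-1)}$, so $I(0)\le C$. Then (7) and (9) give $\mathbb E\max_{G_m}|S|\le Cn^{-1/2}$.

Part **a** now follows for large $n$ from (17) and (18) with $\epsilon=1$. For bounded $n$ it follows from $\mathbb E\|Z\|\le C$.

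For part **b**, the level $T$ is the one used in (14). Comparing (14) with (17) and (18) gives, for $k=\lceil\log n\rceil$,
$$\limsup_n\mathbb E\min\{1,\sqrt n\|\hat\beta_0-\hat\beta_k\|\}\le C\epsilon.$$
Let $\epsilon\to0$ and apply Theorem 2a.

**Part c.** Put $c_1=\min(1,L)$. For $h\ge1$, take numbers $x_h\ge1$ and weights $a_h\ge0$ with $\sum_ha_h\le1$. Let the covariate be a type $X\in\{0,1,2,\dots\}$, with
$$\mathbb P[X=h]=c_1a_hx_h^{-(1-1/r)},\qquad\pi^{(1)}(h)=\tfrac12x_h^{-1/r}\qquad(h\ge1),$$
and $\pi^{(1)}(0)=1/2$. Then $\mathbb EW^{r-1}\le2^r$.

Set $\mathcal Y^{(0)}=0$ for all subjects, and $\mathcal Y^{(1)}=0$ for type $0$. For type $h\ge1$, set
$$\mathcal Y^{(1)}(t)=\tfrac12\,\xi\,b_h^{-1/q}\Big(1-\frac{|t-t^*|}{b_h}\Big)_+,\qquad b_h=x_h^{-\nu/\tau},$$
where $\xi$ is a fair sign and $t^*$ is uniform on $[0,1]$, both independent of everything else.

The conditional $q$th moment is at most $2^{1-q}\le1$. The modulus of continuity is at most $b_h^{-1/q-\tau}\delta^\tau=x_h^{1-1/r}\delta^\tau$, so its expectation is at most $L\delta^\tau$. Assumptions 1–2 therefore hold, with $\mu^{(a)}=0$ and $\beta=0$. A subject is treated and of type $h$ with probability $c_1a_h/(2x_h)$, and in that case $|Z(t^*)|=x_h^{1-\nu}$.

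When $r=q$ there is a randomized version. Use no covariates and $\pi^{(1)}=1/2$. Give a latent type $h$ the probability $c_1a_h/x_h$, and multiply its curve by $x_h^{1/q}$. The same calculations verify Assumption 2, and the law of $Z$ is unchanged.

Fix $h$, and let $i^*$ be the first treated subject of type $h$, if there is one. Given all types and treatments, the signs and locations are independent. The sum $\sum_{i\ne i^*}Z_i(t^*_{i^*})$, taken as zero if $i^*$ does not exist, thus has second moment at most $n\mathbb E\|Z\|_2^2\le Cn$. When $i^*$ exists,
$$n\|\hat\beta_0-\beta\|\ge x_h^{1-\nu}-\Big|\sum_{i\ne i^*}Z_i(t^*_{i^*})\Big|=x_h^{1-\nu}-O_{\mathbb P}(\sqrt n).\tag{19}$$

For the first claim, use a single type with $a_1=1$ and $x_1=n$. Then $i^*$ exists with probability at least $1-e^{-c_1/2}$, and (19) gives the claim because $\nu<1/2$.

For the second, use $a_h=1/(2h^2)$ and $x_h=2^h$. Given $n$, choose $h$ with $n/\log^3n\le x_h<2n/\log^3n$. The expected number of treated subjects of this type is at least $c\log n$, so $i^*$ exists with probability tending to one. By (19),
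$$\|\hat\beta_0-\beta\|\ge n^{-\nu}(\log n)^{-3(1-\nu)}-O_{\mathbb P}(n^{-1/2}),$$
which exceeds $n^{-\nu}(\log n)^{-3}$ with probability tending to one. ∎
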